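# Short Paths Determine the Architecture: A Sharp Threshold for Path Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

The path encoding, introduced with the BANANAS algorithm for neural architecture search (NAS), describes a cell by the operations along its input–output paths. It is exponentially long, so in practice it is truncated. Existing guarantees for truncation show that long paths are rare. They apply only to very sparse cells, and they do not say how much of the architecture the encoding retains.

We show that long paths need not be rare if the encoding records how often each path occurs. For a random cell on $n$ nodes, at any edge density from $1/n$ to a constant below one, the counts of paths of length $O(\log n)$ determine the entire path encoding in polynomial time. The same holds for a constant-rate random mutation of an arbitrary cell. For uniformly random cells with $r\ge3$ operations, we prove an all-or-nothing threshold at path length $2\log_r n$. Above it, the counts determine the architecture itself, up to a vanishing fraction of its edges and operations. Below it, they retain a vanishing fraction of the information. The original binary encoding retains a vanishing fraction even without truncation.

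## 1 Introduction

A NAS algorithm that uses a performance predictor sees architectures only through an encoding. White, Neiswanger and Savani [1] proposed the path encoding, which has one bit for each sequence of operations. The bit records whether some input–output path carries that sequence. This encoding does not depend on the numbering of the nodes, and it gave more accurate predictors than the adjacency matrix.

The proposal raises two questions. *Can the encoding be shortened without losing information?* The theorem in [1] says yes for random cells with $n+O(1)$ edges. A later study [2] showed that, for average degree $d$, almost all of the expected number of paths comes from paths of length $\Theta(d)$. It concluded that the encoding must be exponentially long in $d$.

*How much of the architecture does the encoding retain?* Both papers observe that different cells can share an encoding. We know of no earlier theorem that quantifies this loss.

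We answer both questions after one change: each bit is replaced by the number of paths that carry the sequence. This encoding is still independent of the node numbering, and each entry is computed by dynamic programming. In a dense cell, truncation discards almost every path, but the discarded counts can be computed from those that remain.

It is less clear that the counts should identify the cell. With real edge weights they do not. Conjugating the adjacency matrix by a unit triangular matrix that mixes only nodes with the same operation preserves every count, and such matrices have about $n^2/(2r)$ free parameters. We show that requiring the weights to be zero or one removes almost all of this freedom.

**Our contributions.**

- Counts of paths of logarithmic length determine the full path encoding, for sparse, dense and mutated cells. The decoder runs in polynomial time.
- Truncated counts approximately determine almost every cell. The threshold length is $2\log_r n$, up to an additive $O(\log\log n)$.
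- The untruncated binary encoding of almost every cell carries only $O(n\log n)$ of its roughly $n^2/2$ bits.

## 2 Societal Implications

This work is theoretical, and its effects would come through better representations for NAS. It also gives a caution: publishing path statistics of a proprietary architecture may disclose much of its design.

## 3 Related Work

**Encodings for NAS.** The closest results are the truncation theorems in [1, 2]. They measure the loss by the number of discarded paths. We ask whether the discarded entries can be recovered.

**Weighted automata.** Our decoder is the classical Hankel matrix construction [3, 4]. Huang, Ge, Kakade and Dahleh [5] showed that windows of logarithmic length suffice for hidden Markov models whose parameters avoid a set of measure zero. Such a statement gives no information about discrete, triangular matrices. The construction also recovers a model only up to a change of basis, and most of our work goes into resolving that ambiguity.

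**Reconstruction problems.** When every forward edge is present, path counts are subsequence counts. The worst-case length needed to identify a word from them lies between $\exp(\Omega(\sqrt{\log n}))$ [6] and $O(\sqrt n)$ [7]. Our theorems do not cover this complete wiring. Our second question resembles the problem of determining a graph from its spectrum [8], and our rank estimates are related to the controllability of random graphs [9].

**Anti-concentration.** We use arguments of Odlyzko [10] on Boolean vectors in random subspaces, and the Erdős–Littlewood–Offord inequality [11]. We also use Halász's method [12] in the form given by Ferber, Jain and Zhao [13].

## 4 Path Encoding Framework

A *cell* $G$ has an input node $0$, operation nodes $1,\dots,n$, and an output node $n+1$. Node $v\in[n]$ carries an operation $a_v\in[r]$, where $r\ge2$ is fixed. The adjacency matrix $A$ has entries in $\{0,1\}$, with $A_{uv}=0$ for $u\ge v$.

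**Encodings.** The *word* of a path is its sequence of operations, and its *length* is the length of that word. Let $c_G(w)$ be the number of input–output paths with word $w$. The *binary path encoding* of [1] records which $c_G(w)$ are nonzero. The *truncated counting encoding* is
$$\mathrm{Enc}_\ell(G)=\big(c_G(w)\big)_{|w|\le \ell}.$$
It has fewer than $2r^\ell$ entries.

**Random cells.** In $G(n,p,r)$, each forward edge is present with probability $p$ and each operation is uniform, all independently. Conditioning on the existence of an input–output path gives the model of [1, 2]. The case $p=1/2$ is the uniform distribution over cells.

An *$\eta$-mutation* of a cell flips each potential edge and resamples each operation uniformly, each independently with probability $\eta$.

**Closeness.** Two cells are *$\delta$-close* if, after the operation nodes of one are renumbered, they differ in at most $\delta n$ operations and $\delta n^2$ adjacency entries.

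## 5 Analysis of the Encodings

We state the results informally here. The appendices give formal statements and full proofs.

**Truncation.** The first result removes the sparsity requirement. It also covers mutated cells, which the theorem in [1] does not.

**Theorem 5.1 (informal).** *Let $G$ be a random cell with $1/n\le p\le1-\eta$, or an $\eta$-mutation of any cell. With probability at least $1-1/n^2$, every entry of its full path encoding can be computed in polynomial time from the counts of paths of length $O(\log n)$.*

The proof assigns to each node the formal sum of the words that reach it. Allowing one more operation per word multiplies the number of linearly independent sums by a constant factor. After $O(\log n)$ steps, truncation preserves all linear independence among them.

**Reconstruction.** The second result is our main theorem.

**Theorem 5.2 (informal).** *Let $G$ be uniformly random and $r\ge3$. If $\ell$ is slightly above $2\log_r n$, then $\mathrm{Enc}_\ell(G)$ determines all but a vanishing fraction of the edges and operations of $G$. If $\ell$ is slightly below $2\log_r n$, this is impossible.*

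At the threshold, the encoding has about as many entries as the adjacency matrix. To prove the positive part, we reveal $G$ one node at a time and follow a second cell with the same counts. There are only $2^{O(n\log n)}$ ways to follow it, so at some node it must be compatible with many choices of incoming edges. Two families of vectors then share many subset sums, which forces the families to be nearly equal.

**The binary encoding.** The multiplicities are essential.

**Theorem 5.3 (informal).** *The full binary path encoding of almost every cell is determined by $O(n\log n)$ bits, and it does not allow approximate reconstruction.*

These results have three limitations. They use exact counts. The reconstruction of the cell is information-theoretic, although the recovery of the full encoding is efficient. Finally, they concern the information available to a predictor, and do not show that a particular predictor will learn to use it.

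## 6 Conclusion and Future Work

Once paths are counted, polynomially many of them determine the full path encoding of a random or mutated cell. For almost every cell, they also determine nearly the whole architecture. It remains open whether the architecture can be recovered in polynomial time, and whether the errors can be confined to the edges at $O(\log n)$ nodes.

## Appendix A: Truncation Theory

Throughout the appendices, $n$ is sufficiently large and vector spaces are over $\mathbb Q$.

**Theorem 5.1 (formal).** *Fix $r\ge2$ and $\eta\in(0,1/2]$. There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Let $G$ be either*

- *$G(n,p,r)$ with $1/n\le p\le1-\eta$, optionally conditioned on having an input–output path, or*
- *an $\eta$-mutation of any fixed cell.*

*With probability at least $1-n^{-2}$, the algorithm computes $c_G(w)$ from $w$ and $\mathrm{Enc}_{\lceil C\log n\rceil}(G)$, for every word $w$.*

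We regard words as monomials in $r$ noncommuting variables, and write $P[w]$ for the coefficient of $w$ in $P$. Set $Q_0=1$, and for $v\in[n]$ set
$$P_v=\sum_{u<v}A_{uv}Q_u,\qquad Q_v=P_v\,a_v .$$
Thus $Q_v$ sums the words of the paths from the input to $v$. Let $R_v$ sum the words of the paths from $v$ to the output, including $a_v$. Read backwards, the $R_v$ are the $Q$-polynomials of the reversed cell. Define
$$W_t=\operatorname{span}\{Q_0,\dots,Q_t\},\qquad \Lambda_a(t)=\operatorname{span}\{P_v:1\le v\le t,\ a_v=a\},$$
and let $W=W_n$ and $\Lambda_a=\Lambda_a(n)$. Sorting monomials by their last letter gives
$$W_t=\mathbb Q\cdot1\ \oplus\ \bigoplus_{a\in[r]}\Lambda_a(t)\,a. \tag{A.1}$$
Splitting a path at the node that carries the letter $a$ gives, for every word $y$,
$$\sum_x c_G(xay)\,xa=\sum_{v=1}^nR_v[ay]\,Q_v. \tag{A.2}$$

Node $v$ is *new* if $Q_v\notin W_{v-1}$. *Truncation at $j$* deletes all monomials longer than $j$. The first lemma is the construction of [3, 4].

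**Lemma A.1.** *Suppose truncation at $j$ is injective on $W$, both for $G$ and for its reversal. Then $c_G(w)$ can be computed from $\mathrm{Enc}_{2j+1}(G)$ in time polynomial in $n$, $r^j$ and $|w|$.*

**Proof.** Let $H[x,y]=c_G(xy)$. By (A.2), each column of $H$, viewed as a polynomial in $x$, lies in $W$. Keeping only the rows with $|x|\le j$ therefore preserves the rank. By symmetry, we can then keep only the columns with $|y|\le j$.

If the rank is zero, all counts vanish. Otherwise, find sets $X,Y$ of words of length at most $j$ such that $H[X,Y]$ is a maximal invertible submatrix. For all $x,y$,
$$H[x,y]=H[x,Y]\,H[X,Y]^{-1}H[X,y].$$
Put $M_a=H[X,Y]^{-1}H[X,aY]$. Then $H[xa,Y]=H[x,aY]=H[x,Y]M_a$. Hence, with $\emptyset$ the empty word,
$$c_G(w_1\cdots w_m)=H[\emptyset,Y]\,M_{w_1}\cdots M_{w_m}\,H[X,Y]^{-1}H[X,\emptyset].$$
Only words of length at most $2j+1$ appear on the right. ∎

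**Lemma A.2** (Odlyzko [10]). *Let $z_1,\dots,z_m$ span at least $g$ dimensions modulo a subspace $K$. Let $b_1,\dots,b_m$ be independent bits with means in $[\varepsilon,1-\varepsilon]$. Then $\sum_i b_iz_i$ lies in any given coset of $K$ with probability at most $(1-\varepsilon)^g$.*

**Proof.** Choose $g$ vectors that are independent modulo $K$, and condition on the other bits. At most one value of the remaining $g$ bits works. ∎

The next lemma shows how quickly truncation becomes injective.

**Lemma A.3.** *Let all edges and operations be independent. Suppose each edge has probability in $[\varepsilon,1-\varepsilon]$, and each operation takes each value with probability at most $\theta<1$. There is $C_0=C_0(r,\theta)$ such that the following holds for every $\delta\in(0,1/2]$. Let*
$$T=\lceil C_0\varepsilon^{-1}\ln(1/(\varepsilon\delta))\rceil,\qquad h=\max_{v\le\min(2T,n)}\deg Q_v .$$
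*With probability at least $1-\delta$, every node $v>T$ is new and truncation at $h+\lceil\log_{1/\theta}n\rceil$ is injective on $W$.*

**Proof.** We reveal the nodes in order, each with its operation and incoming edges, and stop at node $n$. Put
$$s_i=T\big(\theta^{-i}+\theta^{-2i/3}\big),\qquad d_i=\tfrac13\big(1-\theta^{1/3}\big)T\theta^{-2i/3}.$$
Then $s_0=2T$ and $s_i-\theta s_{i+1}=3d_i$.

*The first $2T$ nodes.* Let $g_a(t)=\dim W_t-\dim\Lambda_a(t)$ and $g=\min_a g_a$. By (A.1), $g_a$ starts at one and rises by one exactly at the new nodes whose operation is not $a$. By Lemma A.2, node $t+1$ is new with probability at least $1-e^{-\varepsilon g(t)}$, given its operation and the past.

So while $g=i$, each node raises the first minimal $g_a$ with probability at least
$$q_i=(1-\theta)\min(\varepsilon i,1)/2,$$
and $r$ such steps raise $g$. Let $x=\ln(8T/\delta)$ and $m=\lceil x/\varepsilon\rceil$. The time $\tau$ at which $g$ reaches $m$ is dominated by a sum of independent geometric variables, $r$ with each of the parameters $q_1,\dots,q_{m-1}$.

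Let $\zeta=(1-\theta)\varepsilon/4$. A geometric variable $X$ with parameter $q_i$ satisfies $\mathbb Ee^{\zeta X}\le(1-\zeta/q_i)^{-1}\le e^{2\zeta/q_i}$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$\tau\le2r\sum_{i<m}\frac1{q_i}+\frac x\zeta=O\!\left(\varepsilon^{-1}\ln\frac T{\varepsilon\delta}\right)\le d_0,$$
provided $C_0$ is large. Each later node fails to be new with probability at most $e^{-x}$. Hence, with probability at least $1-\delta/2$, all nodes in $(d_0,2T]$ are new.

*The remaining nodes.* We show inductively that all nodes in $(d_0,s_i]$ are new and that truncation at $h+i$ is injective on $W_{\lfloor s_i\rfloor}$. For $i=0$, injectivity follows from the definition of $h$.

By Hoeffding's inequality, each operation occurs at most $\theta s_{i+1}+d_i$ times up to node $s_{i+1}$, except with probability $r\exp(-2d_i^2/s_{i+1})$. Take $v\in(s_i,s_{i+1}]$ and truncate at $h+i$. Modulo $\Lambda_{a_v}(v-1)$, the earlier $Q_u$ span at least
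$$(s_i-d_0)-(\theta s_{i+1}+d_i)\ge d_i$$
dimensions. By Lemma A.2, the truncation of $P_v$ lies outside that of $\Lambda_{a_v}(v-1)$, except with probability $e^{-\varepsilon d_i}$. By (A.1), the truncation of $Q_v$ at $h+i+1$ then lies outside that of $W_{v-1}$. This continues the induction.

The total failure probability in this stage is at most
$$\sum_{i\ge0}\Big(re^{-2d_i^2/s_{i+1}}+s_{i+1}e^{-\varepsilon d_i}\Big).$$
Here $d_i^2/s_{i+1}=\Omega(T\theta^{-i/3})$, $s_{i+1}=O(T\theta^{-i})$, and $\varepsilon d_i=\Omega\big(C_0\theta^{-2i/3}\ln(1/(\varepsilon\delta))\big)$. The sum is therefore at most $\delta/2$ for large $C_0$. Finally, $s_i\ge n$ for $i=\lceil\log_{1/\theta}n\rceil$. ∎

**Proof of Theorem 5.1.** Apply Lemma A.3 with $\delta=n^{-4}$ to $G$ and to its reversal. By Lemma A.1, it suffices to show that $h=O(\log n)$.

For a mutated cell, take $\varepsilon=\eta$ and $\theta=1-\eta/2$. Then $h\le2T=O(\log n)$.

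For $G(n,p,r)$, take $\varepsilon=\min(p,1-p)$ and $\theta=1/r$. Then $Tp=O(\log n)$, and
$$\Pr(h\ge x)\le\binom{2T}{x}p^x\le(2eTp/x)^x\le n^{-4}$$
for some $x=O(\log n)$. The total failure probability is at most $4n^{-4}$. An input–output path exists with probability at least $p\ge1/n$, so conditioning raises this bound to at most $4n^{-3}\le n^{-2}$. ∎

## Appendix B: Reconstruction Theory

**Theorem 5.2 (formal).** *Fix $r\ge3$ and let $G=G(n,1/2,r)$.*

*(a) If $\ell-2\log_rn\to\infty$, then with probability $1-o(1)$ the algorithm of Lemma A.1 recovers $c_G$ from $\mathrm{Enc}_\ell(G)$.*

*(b) There is a set containing a $1-o(1)$ fraction of all cells in which any two cells with the same counts are $n^{-0.03}$-close. They are equal if they also agree on the operations and on the edges touching the first and last $O(\log n)$ nodes.*

*(c) If $\ell\le2\log_rn-3\log_r\log n$, then any decoder given $\mathrm{Enc}_\ell(G)$ has probability $o(1)$ of recovering $c_G$. It also has probability $o(1)$ of returning a cell that is $1/5$-close to $G$.*

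Parts (a) and (b) give a reconstruction procedure: recover $c_G$, and return any cell in the set that has these counts. Some error is unavoidable. With constant probability $Q_1=Q_2\ne0$, and then moving an outgoing edge from node 1 to node 2 changes no count.

We first collect properties of random cells. "Rows" and "columns" refer to $A$, and an *$a$-column* is the column of a node with operation $a$.

**Lemma B.1.** *Let $L=\lceil C_1\log n\rceil$, for a large constant $C_1$. With probability $1-o(1)$, the following hold for all operations $a,\gamma$.*

- **(T1)** *Every node $v>L$ is new, in $G$ and in its reversal.*
- **(T2)** *For $v>2L$, column $v$ is not a combination of the earlier $a_v$-columns on the rows $[v-L,v)$.*
- **(T3)** *Suppose $(\sum_uy_uQ_u)a\in W$. If all $y_u\in\{0,\pm1,\pm2\}$ and $y_u=0$ for $u\le5L$, then $y=0$. If instead $y$ has at most $\sqrt n$ nonzero entries, then $y_u=0$ for $u>n^{0.6}$.*
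- **(T4)** *The elements of $\Lambda_a$ with no monomial ending in $\gamma$ form a space of dimension at most $n^{0.7}$.*
- **(T5)** *Fewer than $L$ of the nonzero $Q_v$ have any given degree.*
- **(T6)** *Let $E$ be an $n\times n$ matrix of rank $\rho$ such that $A-E$ has entries in $\{0,1\}$ on $[n]^2$. Then $E$ has at most $6\rho n$ nonzero entries above the diagonal.*

**Proof.** Lemma A.3 with $\delta=1/n$ gives (T1). It implies that every linear relation among the $Q_u$ involves only indices $u\le L$. So an element of $W$ has a well-defined coefficient of $Q_u$ for each $u>L$.

By Hoeffding's inequality, we may condition on operations with two properties. Each operation occupies at most half of every interval of at least $L$ nodes. In every initial interval, the counts of any two operations differ by at most $n^{0.6}$.

*(T2).* At most $L/2$ earlier $a_v$-columns are nonzero on these rows. By Lemma A.2, the total failure probability is at most $n2^{-L/2}$.

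*(T3).* By (A.1) and (T1), $y$ agrees on the rows beyond $L$ with a combination of $a$-columns $v_1>v_2>\cdots$, all with nonzero coefficients.

For the first assertion, suppose $y\ne0$, so that $v_1>5L$. Let $M$ be a large absolute constant, chosen before $C_1$. If fewer than $M$ of the $v_i$ exceed $4L$, then on the rows $(4L,5L]$ column $v_1$ is a combination of fewer than $M$ others. This has total probability $O(n^M2^{M-L})$.

Otherwise put $v=v_M>4L$. There are at most $M+v/2$ columns in the combination. Restricted to these columns, the rows in $(L,v)$ are spanned by a subset $I$ of at most $M+v/2$ of them. At least $v/5$ rows lie outside $I$. Given $v_1,\dots,v_M$, there are at most $2^v2^v5^v$ choices for the other columns, for $I$, and for $y|_I$.

Fix these choices and reveal the rows in $I$. Choose one coefficient vector with no zero entries that produces $y|_I$, if one exists. In the event under consideration, every other row is spanned by $I$, so its product with this vector is $y_u\in\{0,\pm1,\pm2\}$.

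A sum of at least $M$ fair bits with nonzero coefficients takes any given value with probability at most $M^{-1/2}$ [11]. The unrevealed rows are independent, so for given $v_1,\dots,v_M$ the probability is at most
$$20^v(5/\sqrt M)^{v/5}\le2^{-v}\le2^{-4L}.$$
A union bound over $v_1,\dots,v_M$ proves the first assertion.

If the second assertion fails, then $v_1>n^{0.6}$. After at most $\sqrt n$ rows are removed from $(L,v_1)$, column $v_1$ is a combination of at most $v_1/2$ earlier $a$-columns. For each $v_1$, Lemma A.2 bounds the probability by $n^{\sqrt n}2^{-(v_1/2-L-\sqrt n-1)}=o(1/n)$.

*(T4).* Such an element comes from a combination of $a$-columns that vanishes on the rows $u>L$ with $a_u=\gamma$. Discard the first $\lfloor n^{0.7}\rfloor$ of the $a$-columns. For each remaining one, the number of its fair bits in these rows exceeds the number of its remaining predecessors by at least $n^{0.7}/2$. By Lemma A.2, the remaining columns are independent on these rows with probability $1-o(1)$.

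*(T5).* Nodes whose polynomials are nonzero and have equal degree are nonadjacent. The probability that some $L$ nodes are pairwise nonadjacent is at most $(n+1)^L2^{-\binom L2}=o(1)$.

*(T6).* A $\{0,\pm1\}$ matrix of rank $\rho\ge1$ is determined by the rows and columns through a maximal invertible submatrix. So there are at most $4^n3^{2\rho n}\le2^{5.2\rho n}$ of them. Each nonzero entry above the diagonal dictates one fair bit of $A$. The failure probability is at most $\sum_{\rho\ge1}2^{-0.8\rho n}$. ∎

Call a cell *typical* if it satisfies (T1)–(T6). Two typical cells $G,G'$ are *partners* if $c_G=c_{G'}$. Primes denote objects that belong to $G'$.

**Lemma B.2.** *Partners satisfy $W_{n-L}\subseteq W'$ and $W'_{n-L}\subseteq W$.*

**Proof.** The left side of (A.2) is the same for both cells, so it lies in $W'$. For $v\le n-L$, property (T1) for the reversal shows that $R_v$ is not in the span of the other $R_u$. Hence some combination of the right sides of (A.2) equals $Q_v$. The other inclusion is symmetric. ∎

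The next two lemmas concern Boolean cubes and do not involve cells.

**Lemma B.3.** *Let $\mathcal Y\subseteq\{0,1\}^m$ have at least $2^{m-\Delta}$ points, where $\Delta\ge1$. Let $\mathcal F$ be a finite family of rational affine functions that take values in $\{0,1\}$ on $\mathcal Y$. Then on some subset of $\mathcal Y$ of size $2^{m-O(\Delta)}$, each $f\in\mathcal F$ is constant or equals $y_u$ or $1-y_u$ for some $u$.*

**Proof.** Choose a longest list $f_1,\dots,f_\mu\in\mathcal F$ whose coefficient matrix has four disjoint invertible $\mu\times\mu$ submatrices. Let $I_1,\dots,I_4$ be their sets of variables. Clear denominators, and let $B_u\in\mathbb Z^\mu$ be the columns of the matrix. For uniform $y$, Fourier inversion and Hölder's inequality bound the probability of each value of $(f_1,\dots,f_\mu)$ by
$$\int_{[0,1]^\mu}\prod_u|\cos\pi\langle\xi,B_u\rangle|\,d\xi\ \le\ \prod_{i=1}^4\Big(\int_{[0,1]^\mu}\prod_{u\in I_i}\cos^4\pi\langle\xi,B_u\rangle\,d\xi\Big)^{1/4}=(3/8)^\mu .$$
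The equality holds because a nonsingular integer matrix preserves the uniform measure on the torus. Hence $2^{-\Delta}\le(3/4)^\mu$, and $\mu=O(\Delta)$.

Take $f\in\mathcal F$. For each $i$, subtract the combination of $f_1,\dots,f_\mu$ that cancels the coefficients of $f$ on $I_i$. If all four remainders involved at least four variables outside $\bigcup_iI_i$, we could pick a different variable for each and lengthen the list. So some remainder involves at most three.

Now restrict $\mathcal Y$ to the most common joint value of $f_1,\dots,f_\mu$ and of the variables in $\bigcup_iI_i$. This costs a factor of at most $2^{5\mu}$. Each $f$ now agrees with an affine function of at most three variables.

An affine function that depends on two or three variables takes at least three values on the cube. It therefore lies in $\{0,1\}$ with probability at most $7/8$. So a maximal collection of our functions of this kind with disjoint sets of variables has size $O(\Delta)$. Restrict to the most common value of their variables. Every function of two or three variables loses at least one variable. Doing this twice proves the lemma. ∎

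**Lemma B.4.** *Let $\Delta=3n^{0.11}$, $N\le n$ and $N'\le N+\Delta$. Let $z_1,\dots,z_N$ and $z'_1,\dots,z'_{N'}$ be vectors satisfying the following conditions.*

1. *Neither family has a nontrivial relation with coefficients in $\{0,\pm1,\pm2\}$.*
2. *Every relation among the $z'_i$ with at most $\sqrt n$ terms involves only indices $i\le n^{0.6}$.*
3. *For some $z_0$, at least $2^{N-\Delta}$ vectors $b\in\{0,1\}^N$ satisfy $\sum_u b_uz_u=z_0+\sum_i b'_iz'_i$ for some $b'\in\{0,1\}^{N'}$.*

*Then there is a subspace $K$ of dimension $O(n^{0.91})$ with the following property. If $N_0$ of the $z_u$ lie in $K$, then all but $2N_0+O(n^{0.96})$ of the $z_u$ are congruent modulo $K$ to some $\pm z'_i$.*

**Proof.** Let $D$ be the set of vectors $b$ in condition 3, and let $|y|$ denote the number of nonzero entries of $y$. By condition 1, the map $b\mapsto b'$ is well defined and injective. Also by condition 1, the difference $y'=\tilde b'-b'$ depends only on $y=\tilde b-b$.

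Split $[N]$ into blocks of size $m=\lceil n^{0.2}\rceil$, discarding the remainder, and fix a block $I$. By Cauchy–Schwarz, the number of ordered pairs in $D$ that agree outside $I$ is at least
$$|D|\,2^{m-\Delta}\ge2^{N+m-2\Delta}.$$
A given difference $y$ arises from at most $2^{N'-|y'|}$ pairs, because $y'$ dictates $b'$ on its support. Since $\sum_{y\in\{0,\pm1\}^I}2^{-|y|}=2^m$, at most $2^{N+m-2\Delta-1}$ pairs violate
$$|y'|\le|y|+3\Delta+1. \tag{B.1}$$
So some $b$ has a set $\mathcal Y$ of at least $2^{m-\Delta-1}$ differences satisfying (B.1). For this block, change the signs of the $z_u$ with $b_u=1$ and of the $z'_i$ with $b'_i=1$. Then each $y\in\mathcal Y$ and its $y'$ are Boolean, and $\sum_uy_uz_u=\sum_iy'_iz'_i$.

Choose a basis of the span of $\mathcal Y$ from $\mathcal Y$, and expand $y\in\mathcal Y$ in it. Subtracting the same combination of images from $y'$ gives a relation among the $z'_i$. It has at most $(m+1)(m+3\Delta+1)\le\sqrt n$ terms. By condition 2, $y'_i$ is therefore a linear function of $y$ for each $i>n^{0.6}$.

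Apply Lemma B.3 to these functions, and let $\mathcal Y^*$ be the resulting subset. Assign each nonconstant $y'_i$ to one $u\in I$ with $y'_i=y_u$ or $y'_i=1-y_u$ on $\mathcal Y^*$. Let $J_u$ be the set of indices assigned to $u$. With the corresponding signs, put
$$w_u=z_u-\sum_{i\in J_u}\pm z'_i .$$
Modulo $K_0=\operatorname{span}\{z'_i:i\le n^{0.6}\}$, the sum $\sum_uy_uw_u$ is constant on $\mathcal Y^*$. By Lemma A.2, the $w_u$ span $O(\Delta)$ dimensions modulo $K_0$.

Let $K$ be the span of $K_0$ and the $w_u$ from all blocks. Its dimension is $O(n^{0.6}+\Delta n/m)=O(n^{0.91})$. If $J_u$ is empty, then $z_u\in K$. If $|J_u|=1$, then $z_u$ has the required form.

It remains to count the other indices. Let $m_0$ and $m_2$ be the numbers of $u\in I$ with $|J_u|=0$ and $|J_u|\ge2$. Keep $\min(|J_u|,2)$ indices from each $J_u$, and let $Z$ be the sum of the kept functions $y_u$ or $1-y_u$, minus $|y|$.

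For uniform $y$, this is a sum of $m$ independent bounded terms with total mean $(m_2-m_0)/2$. By (B.1), $Z\le3\Delta+1$ on $\mathcal Y^*$, which has density $2^{-O(\Delta)}$. Hoeffding's inequality gives $m_2\le m_0+O(\sqrt{m\Delta})$. Summing over the blocks proves the lemma, since $n\sqrt{\Delta/m}=O(n^{0.96})$. ∎

We now show that partners give rise to such a pair of families.

**Lemma B.5.** *For all but an $o(1)$ fraction of the typical cells $G$, the following holds for every partner $G'$. There are $t\ge n-n^{0.9}$, an index $j$, an operation $a$ and a scalar $\lambda\ne0$ such that*
$$(\lambda Q_u)_{5L<u<t-L}\qquad\text{and}\qquad(Q'_i)_{5L<i<j}$$
*lie in $W_{t-1}$ and satisfy the hypotheses of Lemma B.4 modulo $\Lambda_a(t-1)$.*

**Proof.** *Aligning the cells.* For $i\le n-L$, let $e(i)$ be the least $t$ with $W'_i\subseteq W_t$. This exists by Lemma B.2 and is nondecreasing in $i$. Comparing dimensions gives $e(i)\ge i-L$.

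We claim that $e(i)\le s+L$, where $s=\max(e(i-1),L)$. By (A.1), $Q'_i$ is a combination of polynomials $Q_v$ with $a_v=a'_i$. The same combination of the $P_v$ equals $P'_i\in W_s$. If the largest $v$ that occurs exceeded $s+L$, this combination of columns would vanish on the rows $[v-L,v)$, contradicting (T2).

So, by a rule that depends only on $e$, we can choose $q=\lfloor n^{0.9}/(3L)\rfloor$ values $t_1<\dots<t_q$ of $e$ in $[n-n^{0.9},\,n-2L]$, with consecutive gaps between $L$ and $2L$. Let $j_k$ be the least $i$ with $e(i)=t_k$. Then $j_k\le t_k+L$, and
$$W'_{j_k-1}\subseteq W_{t_k-1},\qquad Q'_{j_k}\in W_{t_k}\setminus W_{t_k-1}. \tag{B.2}$$

*A short description of the partner.* The *tag* of $(G,G')$ consists of $e$, the operations of $G'$, and rows $0,\dots,5L$ of $A'$. There are $2^{O(nL)}$ tags.

The tag and the nodes of $G$ before $t_k$ determine the nodes of $G'$ before $j_k$. To see this, take two pairs that share these data, and suppose the partners $G',G''$ first differ in column $i<j_k$. Let $y$ be the difference of the two columns. By (B.2) and Lemma B.2,
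$$\Big(\sum_uy_uQ'_u\Big)a'_i=Q'_i-Q''_i\in W_{t_k-1}\subseteq W'.$$
Since $y_u=0$ for $u\le5L$, property (T3) for $G'$ gives $y=0$, a contradiction.

*Many columns are compatible.* Fix a tag. Given the nodes of $G$ before $t_k$, let $D_k\subseteq\{0,1\}^{t_k}$ be the set of values of column $t_k$ among the typical cells that begin in this way and have a partner with this tag. Call $k$ *wide* if $|D_k|\ge2^{t_k-n^{0.11}}$.

If $G$ has a partner with this tag, then column $t_k$ lies in $D_k$ for every $k$. When $k$ is not wide, this event has conditional probability at most $2^{-n^{0.11}}$. So the probability that $G$ has such a partner and at least $q/3$ indices are not wide is at most
$$2^q\,2^{-n^{0.11}q/3}=2^{-\Omega(n^{1.01}/L)}.$$
The sum over all tags is $o(1)$, and we exclude these cells. For every remaining $G$ and every partner, two consecutive indices are wide.

*The shared subset sums.* Write $t=t_k$ and $a=a'_{j_k}$. For each $b\in D_k$, choose a witnessing pair of cells, and let $b'$ be column $j_k$ of the partner. By (A.1) and (B.2), node $t$ of the witness has operation $a$, and for some $\lambda\ne0$,
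$$\lambda\sum_{u<t}b_uQ_u\equiv\sum_{i<j_k}b'_iQ'_i\pmod{\Lambda_a(t-1)}. \tag{B.3}$$
The polynomials in (B.3) do not depend on $b$, but $\lambda$ may.

By (T2) for the witness, there is a functional $\varphi$ on $W_{t-1}$ that vanishes on $\Lambda_a(t-1)+W_{t-L-1}$ and equals one on $\sum_ub_uQ_u$. We can choose it to depend only on the last $L$ entries of $b$. Then
$$\lambda=\sum_{i<j_k}b'_i\,\varphi(Q'_i). \tag{B.4}$$
By (B.3), (B.4) and (T3), $b$ is determined by $b'$ together with its own first $5L+1$ and last $L$ entries. Hence $|D_k|\le2^{j_k+6L+1}$, and every wide $k$ satisfies $j_k\ge t_k-n^{0.11}-6L-1$.

Now take $k$ such that $k-1$ and $k$ are both wide, and put $j=j_{k-1}$. Then $j_k-j\le n^{0.11}+O(L)$. For $i<j$, (B.2) gives $Q'_i\in W_{t-L-1}$, so $\varphi(Q'_i)=0$.

Restrict $D_k$ to the most common joint value of the first $5L+1$ entries of $b$, its last $L$ entries, and the $b'_i$ with $i\ge j$. By (B.4), $\lambda$ is now constant. The $b'_i$ with $i\le5L$ are fixed by the tag.

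There remain $N=t-6L-1$ free entries of $b$, at most $N+L$ free entries of $b'$, and at least $2^{N-3n^{0.11}}$ vectors $b$. So (B.3) gives condition 3 of Lemma B.4. Conditions 1 and 2 follow from (T3) for $G$ and $G'$, because $\Lambda_a(t-1)\,a\subseteq W_{t-1}\subseteq W\cap W'$. ∎

**Proof of Theorem 5.2.**

*Part (a).* Apply Lemma A.3 to $G$ and its reversal, with $\varepsilon=1/2$, $\theta=1/r$ and any fixed $\delta$. Then $h\le2T=O(\log(1/\delta))$. By Lemma A.1, length $2\log_rn+O(\log(1/\delta))$ suffices with probability at least $1-2\delta$.

*Part (b).* We use the set of cells from Lemma B.5. Suppose first that partners agree on the operations, on rows $0,\dots,5L$, and on the columns beyond $n-L$. If they first differ in column $i$, with difference $y$, then Lemma B.2 gives $(\sum_uy_uQ_u)a_i=Q_i-Q'_i\in W$. This contradicts (T3), so the cells are equal. In particular, at most $2^{O(n\log n)}$ typical cells share any given counts.

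Now let $G'$ be any partner of $G$. Apply Lemmas B.5 and B.4, and lift $K$ to a subspace of $W$ of the same dimension. Define
$$K_1=\sum_{\gamma\in[r]}\{P\in\Lambda_a+K:\text{no monomial of }P\text{ ends in }\gamma\}.$$
By (T4), $\dim K_1\le r(\dim K+n^{0.7})=O(n^{0.91})$. Since $r\ge3$, the space $K_1$ contains every element of $\Lambda_a+K$ whose monomials end in at most two different letters.

In particular, $K_1$ contains the independent polynomials $Q_u$ counted by $N_0$, so $N_0\le\dim K_1$. We obtain a set $U$ of $n-O(n^{0.96})$ nodes and a map $\pi$ such that
$$F_u:=|\lambda|\,Q_u\pm Q'_{\pi(u)}\in K_1\qquad(u\in U).$$

If $\pi(u)=\pi(v)$, then $Q_u\pm Q_v\in K_1$. So we can make $\pi$ injective by discarding at most $\dim K_1$ nodes.

Next, suppose that the sign in $F_u$ is a plus, or that $a_u\ne a'_{\pi(u)}$. Both polynomials are nonzero and have nonnegative coefficients, so nothing cancels, and
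$$\deg F_u=\max\big(\deg Q_u,\deg Q'_{\pi(u)}\big).$$
The nonzero elements of $K_1$ have at most $\dim K_1$ different degrees. By (T5), at most $2L\dim K_1$ nodes are of this kind, and we discard them too. We still have $|U|=n-O(n^{0.96})$, and now
$$a_u=a'_{\pi(u)},\qquad|\lambda|\,Q_u-Q'_{\pi(u)}\in K_1\qquad(u\in U).$$

Let $\partial$ be the linear map that deletes the last letter of each word and sends $1$ to $0$. Let $K_2$ be spanned by $K_1$, $\partial K_1$, the $Q_u$ with $u\notin U$, and the $Q'_i$ with $i\notin\pi(U)$. Its dimension is $O(n^{0.96})$. For $v\in U$ we have $|\lambda|P_v-P'_{\pi(v)}\in\partial K_1$. Expanding both terms gives
$$\sum_{u\in U}\big(A_{uv}-A'_{\pi(u)\pi(v)}\big)Q_u\in K_2 .$$
These $Q_u$ are independent. So the matrix $E_{uv}=A_{uv}-A'_{\pi(u)\pi(v)}$ on $U\times U$, padded with zeros, has rank $O(n^{0.96})$.

A nonzero entry of $E$ is an edge of one of the two cells, so it lies above the diagonal in that cell's numbering. Apply (T6) to $G$ with $E$, and to $G'$ with the renumbered matrix $-E$. This shows that $E$ has $O(n^{1.96})$ nonzero entries. Extend $\pi$ to a permutation of $[n]$. The cells then differ in $O(n^{0.96})$ operations and $O(n^{1.96})$ adjacency entries, so they are $n^{-0.03}$-close.

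*Part (c).* The encoding has $O(n^2/\log^3n)$ entries, each an integer between $0$ and $n^\ell$. It therefore takes $2^{o(n^2)}$ values. After fixing the decoder's randomness, there are $2^{o(n^2)}$ possible outputs.

Each output equals $c_G$ for at most $2^{O(n\log n)}$ typical cells, out of more than $2^{n^2/2}$ cells. This proves the first claim.

For a fixed output cell and a fixed renumbering, the number of disagreements with $A$ above the diagonal is binomial with mean greater than $n^2/4$. It is at most $n^2/5$ with probability $e^{-\Omega(n^2)}$. A union bound over the outputs and the $n!$ renumberings proves the second claim. ∎

## Appendix C: The Binary Encoding

**Theorem 5.3 (formal).** *Fix $r\ge2$. On a set containing a $1-o(1)$ fraction of all cells, the full binary path encoding takes $2^{O(n\log n)}$ values. Any decoder given this encoding of $G(n,1/2,r)$ returns a $1/5$-close cell with probability $o(1)$.*

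**Proof.** Let $L$ be a large multiple of $\log n$. Consider the cells in which, whenever $v-u\ge L$, every operation occurs at the middle node of some path $u\to w\to v$. A uniform cell fails this condition with probability at most $r(n+2)^2(1-1/(4r))^{L-1}=o(1)$.

Take two such cells that agree on the operations, on the edges leaving the input, and on the edges $(u,v)$ with $v-u<L$. These data have $O(n\log n)$ bits. We show that the two cells have the same binary encoding.

Give the output node a special letter. Let $S(x)$ be the set of endpoints of the paths from the input with word $x$. It suffices to show that $S(x)$ is the same in both cells. This holds for $|x|\le1$.

Suppose it holds for $x$ and $xa$, and consider $xab$. We may assume that $S(x)$ is nonempty and that $a$ is an operation, since otherwise $S(xab)$ is empty. Let $u=\min S(x)$. In both cells, $S(xab)$ contains every node $v\ge u+L$ with letter $b$.

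For $v<u+L$, membership depends only on the edges from $S(xa)$ to $v$. All nodes of $S(xa)$ come after $u$, so these edges span fewer than $L$ positions and agree in the two cells. This completes the induction. The statement about decoders follows from the union bound in Theorem 5.2(c). ∎
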